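# Provable Recovery of Pre-Fine-Tuning Weights from Overlapping Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *pre-fine-tuning recovery* ($\mathsf{PFR}$), the task of reconstructing a withheld weight matrix from several released models that differ from it by unknown low-rank adapters. The task was introduced as an attack on fine-tuned generative models, and the existing method has no recovery guarantee. We determine how much the adapters may overlap before recovery can fail. Overlap is measured by two *loads* $\theta_c,\theta_r\in[0,1]$, one for the column spaces and one for the row spaces. If $\theta_c+\theta_r<1$, a parameter-free iteration, $\mathsf{ShortAvg}$, converges globally at a linear rate and recovers integer weights exactly in polynomial time. It needs no knowledge of the ranks and no randomness in the adapters. The threshold is sharp in the worst case. At $\theta_c+\theta_r=1$ the weights can be unidentifiable. At $1+\varepsilon$, recovery is NP-hard under randomized reductions, even if the ranks are given and the solution is unique. Under dense errors of spectral norm $\sigma$ and a spectral margin $\gamma$, a restarted variant has error $O(\sigma/\gamma)$, which is the best possible dimension-free bound.

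## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) fine-tunes a weight matrix $W\in\mathbb R^{m\times n}$ by adding a low-rank *adapter* to it. Suppose that $N$ merged matrices $W_i=W+\Delta_i$ are released while $W$ is withheld. *Pre-fine-tuning recovery* ($\mathsf{PFR}$) asks for $W$. Horwitz et al. (2024) introduced this task and approached it through the program

$$\min_{X,\,M_1,\dots,M_N}\ \sum_{i=1}^N\|W_i-X-M_i\|_F^2\quad\text{s.t.}\quad \operatorname{rank}M_i\le r. \tag{SD}$$

Their method, Spectral DeTuning, starts at the mean of the $W_i$ and alternates between truncated SVDs and averaging. In their experiments it recovered the base weights of image and language models. This matters for safety, since it undoes the fine-tuning used to align a model.

However, (SD) is nonconvex, and it has remained unclear when $W$ can be recovered, by this method or any other. The easy case is that of three adapters with independent column spaces and independent row spaces, where one can intersect the column spaces of pairwise differences. But adapters trained on related tasks may share directions. Their ranks and sizes vary, some releases may come from another base model, and all releases are quantized. Differences in size alone can defeat alternating minimization, and near-alignment can defeat the natural convex relaxation (Proposition 1).

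In this paper, we find the exact worst-case threshold for $\mathsf{PFR}$ in terms of the overlap of the adapters, and we attain it efficiently. Our contributions are as follows.

- *A deterministic condition:* We assign loads $\theta_c$ and $\theta_r$ to the column and row spaces of the adapters. The condition $\theta_c+\theta_r<1$ allows shared directions, ranks close to half the width, and arbitrary outlier models.
- *A globally convergent algorithm:* Under this condition, $\mathsf{ShortAvg}$ converges linearly to $W$ and gives exact recovery in polynomial time. Its convergence bound does not involve the singular values of the adapters.
- *Optimal stability:* Under a spectral form of the condition with margin $\gamma$, a restarted variant has error $O(\sigma/\gamma)$ without knowing the noise level $\sigma$.
- *Matching lower bounds:* Identifiability can fail at the threshold, recovery is NP-hard just above it, and the error $\sigma/\gamma$ cannot be improved.

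### 1.1 Related Works

**Recovery from fine-tuned models.** The closest work is that of Horwitz et al. (2024), whose evidence is empirical. He et al. (2026) recover a row space shared by LoRA clients and detect contaminated clients. Che et al. (2026) recover an adapter from queries. Zanetti et al. (2016) approximate the median of three matrices in rank distance. To our knowledge, no earlier result guarantees recovery of the base weights from overlapping adapters.

**Shared and individual components.** The norm of an averaged projector, which we use in Assumption 2, is the misalignment measure of personalized PCA (Shi and Al Kontar, 2024; see also Yang and Ma, 2025). In those works the shared object is a low-dimensional subspace. Here it is an unrestricted matrix.

**Robust estimation.** $\mathsf{ShortAvg}$ applies the iteration of Tyler (1987), in the form suited to subspace-valued data (Auderset et al., 2008), to the graphs of the $W_i$. The lifting extends that of Kent and Tyler (1991). For points of which enough lie exactly in a subspace, Zhang (2016) proves recovery by Tyler's estimator, and Hardt and Moitra (2013) give a threshold with matching hardness. In $\mathsf{PFR}$, every observation may be corrupted. Our restarted variant is a form of reweighted least squares (Fornasier et al., 2011; Mohan and Fazel, 2012), with a geometric schedule as in Mukhoty et al. (2019) and a stopping rule in the style of Lepski (1991). Our contribution is the analysis, which is global and reaches the exact threshold.

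**Scaling of subspaces.** Lemma 4 is a quantitative balancing result of the kind proved by Forster (2002) and Bennett et al. (2008). Its proof follows the capacity argument of Garg et al. (2018). Weber and Sra (2022) study related fixed-point maps through the geometry of the positive definite cone. After our lifting, the algebraic algorithms of Ivanyos et al. (2018) offer another route to Theorem 2, though not to our convergence or noise bounds.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite (PSD) order, and $A^\dagger$ for the pseudoinverse. The orthogonal projector onto $\mathcal U$ is $P_{\mathcal U}$. The matrix $[A;B]$ stacks $A$ above $B$.

## 2 $\mathsf{PFR}$: Pre-Fine-Tuning Recovery

We observe

$$W_i=W+\Delta_i+E_i\in\mathbb R^{m\times n},\qquad \|E_i\|\le\sigma,\qquad i=1,\dots,N. \tag{1}$$

All matrices on the right are unknown and may depend on one another. Let $\mathcal C_i\subseteq\mathbb R^m$ and $\mathcal R_i\subseteq\mathbb R^n$ be the column and row spaces of $\Delta_i$.

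Small rank alone does not make the problem well posed, because a term common to all adapters can be moved into $W$. We therefore measure how much the adapters have in common.

**Definition 1.** The *load* and the *spectral load* of subspaces $\mathcal U_1,\dots,\mathcal U_N\subseteq\mathbb R^d$ are

$$\theta=\max_{\mathcal V\ne0}\ \frac1N\sum_{i=1}^N\frac{\dim(\mathcal V\cap\mathcal U_i)}{\dim\mathcal V},\qquad \alpha=\Big\|\frac1N\sum_{i=1}^NP_{\mathcal U_i}\Big\|,$$

where $\mathcal V$ ranges over subspaces. We write $\theta_c,\alpha_c$ for the family $(\mathcal C_i)$ and $\theta_r,\alpha_r$ for $(\mathcal R_i)$.

Since $\dim(\mathcal V\cap\mathcal U_i)\le\operatorname{tr}(P_{\mathcal V}P_{\mathcal U_i})$, we have $\theta\le\alpha$. The load is unchanged by any invertible change of coordinates.

**Assumption 1 (dispersion).** $\theta_c+\theta_r<1$.

When $m=n=1$, this says that a strict majority of the adapters vanish. In higher dimensions, none of them needs to vanish.

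For example, independent subspaces have load at most $1/N$, so three independent adapters suffice. More generally, suppose that each $\mathcal C_i$ is spanned by part of one unknown basis, and that each basis vector is used by fewer than half of the models. Making the basis orthonormal shows that $\theta_c<1/2$. If the same holds for the rows, then Assumption 1 holds, even though every two adapters may share directions.

With noise, nearly equal directions must count as shared. This leads to the spectral form of the assumption.

**Assumption 2 ($\gamma$-dispersion).** $\alpha_c+\alpha_r\le1-\gamma$ for some $\gamma\in(0,1]$.

Neither assumption restricts the rank of an individual adapter. Replacing a fraction $\eta$ of the models by arbitrary matrices raises each load and spectral load by at most $\eta$. Outliers therefore cost at most $2\eta$ of the margin.

## 3 Algorithms for Solving $\mathsf{PFR}$

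We first present the method for the noiseless case, which we call *Shorting and Averaging* ($\mathsf{ShortAvg}$).

> **Algorithm 1: $\mathsf{ShortAvg}$**
>
> 1. Set $Z_i=[I_n;W_i]$ and $\Sigma^{(0)}=I_{n+m}$.
>
> For $k=0,1,2,\dots$:
>
> 2. Set $S_i=\big(Z_i^\top(\Sigma^{(k)})^\dagger Z_i\big)^{-1}$ and $M_i=Z_iS_iZ_i^\top$ for each $i$.
> 3. Set $\Sigma^{(k+1)}=\frac1N\sum_iM_i$ and $X^{(k+1)}=\big(\sum_iW_iS_i\big)\big(\sum_iS_i\big)^{-1}$.

**Lifting (Step 1).** Each model is represented by its graph $\mathcal G_i=\operatorname{range}Z_i$. This graph agrees with the graph of $W$ on $\ker\Delta_i$, and it departs from that graph only along $\mathcal C_i$.

**Shorting (Step 2).** The matrix $M_i$ is the largest PSD matrix below $\Sigma^{(k)}$ whose range lies in $\mathcal G_i$. It is called the *shorted operator* (Anderson, 1971). By induction, the range of $\Sigma^{(k)}$ contains every $\mathcal G_i$, so every $S_i$ exists and is positive definite.

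**Averaging (Step 3).** A lower bound on $\Sigma^{(k)}$ along the graph of $W$ retains a factor $1-\alpha_r$ in each round. An upper bound across that graph shrinks by the factor $\alpha_c$. The estimate $X^{(k+1)}$ is the regression slope of $\Sigma^{(k+1)}$, and the ratio of the two bounds controls its error.

Each round costs $O(N(m+n)^3)$ arithmetic operations.

### 3.1 Restarting for Noisy Weights

The matrices $\Sigma^{(k)}$ can become ill conditioned, which may amplify noise. In the noisy case we therefore rebuild $\Sigma$ in every round, using only the current estimate and an error radius $h_k$.

> **Algorithm 2: Restarted $\mathsf{ShortAvg}$**
>
> **Input:** the $W_i$, a margin $\gamma$, a positive radius $h_0\ge\|W\|$, and a horizon $T$.
>
> 1. Set $X^{(0)}=0$ and $h_k=(1-\gamma/4)^kh_0$.
>
> For $k=0,\dots,T-1$:
>
> 2. Set $S_i=\big(I+h_k^{-2}(W_i-X^{(k)})^\top(W_i-X^{(k)})\big)^{-1}$ for each $i$.
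> 3. Set $X^{(k+1)}=\big(\sum_iW_iS_i\big)\big(\sum_iS_i\big)^{-1}$.
> 4. If $\|X^{(k+1)}-X^{(j)}\|>2h_j$ for some $j\le k$, stop and return $X^{(k)}$.
>
> **Return** $X^{(T)}$.

A reflection argument (Lemma 2) shows that restarting loses no constant factor. As a result, Algorithm 2 works for every positive margin.

## 4 Theoretical Guarantees

We begin with the noiseless case. All proofs are in the appendix.

**Theorem 1 (Global convergence of $\mathsf{ShortAvg}$).** *Let $\sigma=0$. The following hold for all $k\ge1$.*

*(a) If $\alpha_r<1$, then*

$$\|X^{(k)}-W\|\le\frac{1+\|W\|^2}{2}\Big(\frac{\alpha_c}{1-\alpha_r}\Big)^{k/2}.$$

*(b) If $\gamma_0=1-\theta_c-\theta_r>0$, then there is a finite $\kappa$, depending only on the families $(\mathcal C_i)$ and $(\mathcal R_i)$, such that*

$$\|X^{(k)}-W\|\le(1+\|W\|^2)\exp\Big(\frac{\kappa}{\gamma_0}-\frac{\gamma_0k}{4}\Big).$$

*(c) For any orthogonal projectors $\Pi_c$ and $\Pi_r$, part (b) holds for $\Pi_c(X^{(k)}-W)\Pi_r$, with $\gamma_0$ and $\kappa$ computed from $(\Pi_c\mathcal C_i)$ and $(\Pi_r\mathcal R_i)$.*

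**Theorem 2 (Exact recovery in polynomial time).** *Let $\sigma=0$ and suppose that Assumption 1 holds. Suppose that $W$ and the $W_i$ have integer entries of magnitude at most $2^b$, for a given $b$. Then $\mathsf{ShortAvg}$, with rounding, computes $W$ exactly in deterministic time polynomial in $N,m,n,b$.*

**Theorem 3 (Stability).** *Under model (1) and Assumption 2, the output $\widehat X$ of Algorithm 2 satisfies*

$$\|\widehat X-W\|\le\max\Big\{3(1-\gamma/4)^Th_0,\ \frac{24\sigma}{\gamma}\Big\}.$$

These results have three further consequences.

**Identifiability.** The iterates depend only on the data. Hence at most one matrix $W$ explains noiseless data while satisfying Assumption 1.

**Partial recovery.** Suppose that a few directions are used by most adapters, so that Assumption 1 fails. If the assumption holds once these directions are projected out, the same algorithm recovers the remaining block of $W$, by Theorem 1(c). It does not need to know the directions.

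**Beyond exact low rank.** Theorem 3 holds for every decomposition of the form (1). It applies to quantized releases. It also applies to full fine-tuning, where $\Delta_i$ can be taken as the part of $W_i-W$ with singular values above $\sigma$.

The two standard approaches have no such guarantee, even when the loads are arbitrarily small.

**Proposition 1.** *For every $N\ge3$, there are noiseless instances with rank-one adapters such that:*

*(a) $\alpha_c=\alpha_r=1/N$, but alternating minimization of (SD), started at the mean, stays at a point different from $W$;*

*(b) $\theta_c=\theta_r=1/N$, but $W$ does not minimize the sum of nuclear norms $\sum_i\|W_i-X\|_*$.*

## 5 Lower Bounds

We now show that neither the threshold nor the order of the error can be improved.

**Theorem 4 (Limits of recovery).**

*(a) For every rational $t\in(0,1)$, there are noiseless data explained by two different base matrices, both with $(\theta_c,\theta_r)=(t,1-t)$ and with the same adapter ranks.*

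*(b) Fix $\varepsilon>0$. Suppose that we are given integer matrices $W_i$ and integers $r_i$, with the following promise. Exactly one real matrix $W$ satisfies $\operatorname{rank}(W_i-W)\le r_i$ for all $i$, its entries are $0$ or $1$, and its adapters satisfy $\alpha_c+\alpha_r\le1+\varepsilon$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds $W$ with probability at least $2/3$ on all such inputs.*

*(c) For every $\sigma>0$ and $\gamma\in(0,1]$, there are data with two explanations of the form (1), both satisfying Assumption 2, such that every estimate has error at least $\sigma/(12\gamma)$ for one of them.*

Parts (a) and (b) remain true when the ranks are an arbitrarily small fixed fraction of the width. All three parts are worst-case statements, and particular instances above the threshold may still be easy. The construction in (c) has dimension exponential in $1/\gamma$, so it shows optimality among dimension-free bounds.

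## 6 Conclusion and Future Directions

We have shown that $\theta_c+\theta_r=1$ is the worst-case threshold for recovering pre-fine-tuning weights, both for identifiability and for efficient computation. We have also determined the optimal dimension-free sensitivity to bounded noise. Two questions remain open: the optimal error under independent random noise, and recovery when each release permutes its neurons.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

We use four lemmas. The first is the standard property of the shorted operator.

**Lemma 1.** *Let $\Sigma\succeq0$, and let $Z$ have full column rank with $\operatorname{range}Z\subseteq\operatorname{range}\Sigma$. Put $M=Z(Z^\top\Sigma^\dagger Z)^{-1}Z^\top$. Then $M\preceq\Sigma$. Moreover, if $0\preceq M'\preceq\Sigma$ and $\operatorname{range}M'\subseteq\operatorname{range}Z$, then $M'\preceq M$.*

*Proof.* Restrict to the range of $\Sigma$ and conjugate by $\Sigma^{-1/2}$. Then $\Sigma=I$, and $M$ is the orthogonal projector onto the range of $Z$. Hence $M\preceq I$ and $M'=MM'M\preceq M$. $\square$

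For $L\in\mathbb R^{m\times m}$ and $R\in\mathbb R^{n\times n}$, define

$$\Lambda=L\,[-W,\ I_m],\qquad \Gamma=[I_n;W]\,R.$$

We partition matrices of order $n+m$ into blocks of sizes $n$ and $m$.

**Lemma 2 (Reflection).** *Let $\Sigma\succeq0$ with $\Sigma_{11}\succ0$, and put $X=\Sigma_{21}\Sigma_{11}^{-1}$. Suppose that*

$$\Lambda\Sigma\Lambda^\top\preceq uI\qquad\text{and}\qquad\Gamma\Gamma^\top\preceq v\Sigma. \tag{2}$$

*Then $\|L(X-W)R\|\le\frac12\sqrt{uv}$.*

*Proof.* We have $\Sigma=[I;X]\Sigma_{11}[I;X]^\top+\operatorname{diag}(0,A)$, where $A$ is the Schur complement. Let $\Omega$ be the linear map $(x,y)\mapsto(x,2Xx-y)$. It fixes $[I;X]$ and negates $[0;I]$, so $\Omega\Sigma\Omega^\top=\Sigma$. Therefore

$$(\Lambda\Omega\Gamma)(\Lambda\Omega\Gamma)^\top\preceq v\,\Lambda\Sigma\Lambda^\top\preceq uvI.$$

Finally, $\Lambda\Omega\Gamma=2L(X-W)R$. $\square$

**Lemma 3 (One round).** *Let $\sigma=0$. Suppose that $(L\mathcal C_i)$ and $(R^\top\mathcal R_i)$ have spectral loads at most $a_c$ and $a_r<1$, respectively. Let $\Sigma\succeq0$ satisfy (2), and let its range contain every $\mathcal G_i$. Then the next iterate $\Sigma^+=\frac1N\sum_iM_i$ satisfies (2) with $a_cu$ and $v/(1-a_r)$ in place of $u$ and $v$.*

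*Proof.* Let $P_i$ and $Q_i$ be the orthogonal projectors onto $L\mathcal C_i$ and $R^\top\mathcal R_i$.

By Lemma 1, $\Lambda M_i\Lambda^\top\preceq uI$. Since $\Lambda Z_i=L\Delta_i$, this matrix has its range in $L\mathcal C_i$. Thus $\Lambda M_i\Lambda^\top\preceq uP_i$, and averaging gives the first bound.

Next, $\Delta_iR(I-Q_i)=0$, so $\Gamma(I-Q_i)=Z_iR(I-Q_i)$. The matrix $\Gamma(I-Q_i)\Gamma^\top$ therefore has its range in $\mathcal G_i$, and it is at most $v\Sigma$. By Lemma 1 it is at most $vM_i$. Averaging gives $(1-a_r)\Gamma\Gamma^\top\preceq v\Sigma^+$. $\square$

The matrix $\Sigma^{(0)}=I$ satisfies (2) with $u=\|L\|^2(1+\|W\|^2)$ and $v=\|R\|^2(1+\|W\|^2)$. Also, $X^{(k)}=\Sigma^{(k)}_{21}(\Sigma^{(k)}_{11})^{-1}$. Lemmas 2 and 3 now give

$$\|L(X^{(k)}-W)R\|\le\frac{1+\|W\|^2}{2}\,\|L\|\,\|R\|\Big(\frac{a_c}{1-a_r}\Big)^{k/2}. \tag{3}$$

Taking $L$ and $R$ to be identities proves part (a).

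The algorithm does not use $L$ or $R$, so we are free to choose them well. The next lemma brings the spectral load close to the load.

**Lemma 4 (Balancing).** *Let $\mathcal U_1,\dots,\mathcal U_N\subseteq\mathbb R^d$ have load $\theta$. There is a finite $K\ge0$ with the following property. For every $a\in(\theta,1]$, some matrix $0\prec A\preceq I$ satisfies*

$$\|A^{-1}\|\le\exp\Big(\frac{K+d}{2(a-\theta)}\Big),$$

*and $(A\mathcal U_i)$ has spectral load at most $a$. If the $\mathcal U_i$ are spanned by integer vectors with entries of magnitude at most $2^b$, one can take $K=O(d(b+\log(2Nd)))$.*

*Proof.* We use the following theorem on noncommutative rank (Fortin and Reutenauer, 2004; Derksen and Makam, 2017; Ivanyos et al., 2018).

> Let $\mathcal A$ be a linear space of real $P\times P$ matrices. For a subspace $\mathcal V$, let $\mathcal A(\mathcal V)$ be the span of its images under $\mathcal A$. If $\dim\mathcal A(\mathcal V)\ge\dim\mathcal V$ for every $\mathcal V$, then $\mathcal A\otimes\mathbb R^{\ell\times\ell}$ contains an invertible matrix for some $\ell\le P+1$.

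For matrices with $P$ rows and fewer columns, the same hypothesis yields a matrix of full column rank. To see this, append unconstrained columns to make the matrices square.

*Step 1: a full-rank certificate.* If $\theta=0$, take $A=I$. Otherwise write $N\theta=p/q$ with positive integers $q\le d$ and $p\le Nd$. Let the columns of $B_i\in\mathbb R^{d\times r_i}$ form a basis of $\mathcal U_i$, chosen among the given vectors in the integer case. Terms with $r_i=0$ are omitted below.

Let $\mathcal A$ consist of the linear maps

$$(V_1,\dots,V_N)\mapsto\sum_iB_iV_iF_i^\top,\qquad V_i\in\mathbb R^{r_i\times q},$$

as the $F_i$ range over $\mathbb R^{p\times q}$. Given a subspace $\mathcal V$ of tuples, let $\mathcal E$ be the span of the columns of all the matrices $B_iV_i$ arising from $\mathcal V$. Taking one $F_i$ to have a single nonzero entry, and the others to vanish, shows that $\mathcal A(\mathcal V)=\mathcal E\otimes\mathbb R^p$. A tuple is determined by the matrices $B_iV_i$, whose columns lie in $\mathcal E\cap\mathcal U_i$. Hence

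$$\dim\mathcal V\le q\sum_i\dim(\mathcal E\cap\mathcal U_i)\le p\dim\mathcal E=\dim\mathcal A(\mathcal V).$$

The cited theorem gives $\ell\le dp+1$ and $F_i\in\mathbb R^{p\ell\times q\ell}$ such that

$$\Phi=[B_1\otimes F_1,\ \dots,\ B_N\otimes F_N]$$

has full column rank. A nonzero maximal minor is a polynomial of degree at most $dp\ell$ in the entries of the $F_i$. We may therefore take these entries in $\{0,\dots,dp\ell\}$.

*Step 2: a determinant inequality.* For $Y\succ0$, define

$$g(Y)=\frac1N\sum_i\log\frac{\det(B_i^\top YB_i)}{\det(B_i^\top B_i)}.$$

If $Y\preceq I$, eigenvalue interlacing and Fischer's inequality give, respectively,

$$\det(\Phi^\top\Phi)(\det Y)^{p\ell}\le\det\big(\Phi^\top(Y\otimes I)\Phi\big)\le\prod_i\det(B_i^\top YB_i)^{q\ell}\det(F_i^\top F_i)^{r_i}.$$

Taking logarithms and dividing by $Nq\ell$ yields $g(Y)\ge\theta\log\det Y-K$, where

$$K=\frac1N\sum_i\log\det(B_i^\top B_i)+\frac{\sum_ir_i\log\det(F_i^\top F_i)-\log\det(\Phi^\top\Phi)}{Nq\ell}.$$

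Setting $Y=I$ shows that $K\ge0$. In the integer case, $\det(\Phi^\top\Phi)\ge1$, and Hadamard's inequality gives the stated bound on $K$.

*Step 3: minimization.* Let $f(Y)=g(Y)-a\log\det Y+a\operatorname{tr}Y$, and let $y_1,\dots,y_d$ be the eigenvalues of $Y\succ0$. Since $g$ is monotone, we can truncate the eigenvalues at $1$ and apply Step 2. This gives

$$f(Y)\ge-K+\sum_j\psi(y_j),\qquad \psi(y)=ay-a\log y+\theta\log\min(y,1).$$

The function $\psi$ is nonnegative, tends to infinity at $0$ and at $\infty$, and satisfies $\psi(y)\ge(a-\theta)\log(1/y)$. Hence $f$ has a minimizer $Y\succ0$. From $f(Y)\le f(I)\le d$ we obtain $\|Y^{-1}\|\le\exp((K+d)/(a-\theta))$.

Put $A=Y^{1/2}$. Multiplying the equation $\nabla f(Y)=0$ by $A$ on both sides gives

$$\frac1N\sum_iP_{A\mathcal U_i}=a(I-Y).$$

Thus $Y\preceq I$, and the spectral load is at most $a$. $\square$

We now prove part (c), of which (b) is a special case. Let $\theta_c$ and $\theta_r$ denote the loads of the projected families. Apply Lemma 4 to these families with $a_c=\theta_c+\gamma_0/4$ and $a_r=\theta_r+\gamma_0/4$. This gives matrices $A_c,A_r$ and constants $K_c,K_r$. With $\kappa=2(K_c+K_r+m+n)$, we have

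$$\frac{a_c}{1-a_r}\le1-\frac{\gamma_0}{2},\qquad \|A_c^{-1}\|\,\|A_r^{-1}\|\le e^{\kappa/\gamma_0}.$$

Inequality (3) with $L=A_c\Pi_c$ and $R=\Pi_rA_r$ gives the claimed bound, with a factor $2$ to spare. $\square$

### A.2 Proof of Theorem 2

The adapters have integer entries of magnitude at most $2^{b+1}$. By Lemma 4, $\kappa$ is polynomially bounded. The loads are fractions with denominators $Nq$ and $Nq'$ for some $q\le m$ and $q'\le n$, so $\gamma_0\ge1/(Nmn)$. We can therefore fix a polynomial number $T$ of rounds, depending only on $N,m,n,b$, for which the bound in Theorem 1(b) is below $1/2$.

It remains to control bit lengths. Put $\delta=(4Nmn)^{-T}/T$. Between rounds, round the entries of $\Sigma$ symmetrically to the nearest multiples of $\delta/(m+n)$, and add $(\delta/2)I$. The result $\widetilde\Sigma$ satisfies

$$\Sigma\preceq\widetilde\Sigma\preceq\Sigma+\delta I.$$

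This preserves the range condition and the second inequality in (2). It increases $u$ by at most $\delta u_0$, where $u_0$ is the initial value of $u$. Since $a_c\ge1/(4Nmn)$, the final value of $u$ is at most $(a_c^T+T\delta)u_0\le2a_c^Tu_0$. The spare factor in Theorem 1(b) absorbs this loss. Rounding $X^{(T)}$ to the nearest integers thus gives $W$.

Finally, $\Sigma^+\preceq\Sigma$ by Lemma 1, so all stored matrices have norm at most $1+T\delta\le2$. Their entries have polynomial bit length, and each round is exact rational linear algebra on such matrices. $\square$

### A.3 Proof of Theorem 3

We first analyze one round.

**Lemma 5.** *Suppose that $\|X-W\|\le h$, where $h>0$ and $h\ge8\sigma/\gamma$. Let $X^+$ be the update of $X$ with radius $h$. Then $\|X^+-W\|\le(1-\gamma/4)h$.*

*Proof.* Take $L$ and $R$ to be identities, and put $P_i=P_{\mathcal C_i}$ and $Q_i=P_{\mathcal R_i}$. Define

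$$J=\operatorname{diag}(0,I_m),\qquad \Sigma=[I;X][I;X]^\top+h^2J.$$

The quadratic form of $\Sigma^{-1}$ is $\|x\|^2+\|y-Xx\|^2/h^2$. The weights of Algorithm 2 are therefore $S_i=(Z_i^\top\Sigma^{-1}Z_i)^{-1}\preceq I$. Let $M_i=Z_iS_iZ_i^\top$ and $M=\frac1N\sum_iM_i$. For every $\tau>0$, the regression slope of $M+\tau^2J$ is $X^+$. We verify (2) for this matrix.

*The first inequality.* Let $F_i=(\Delta_i+E_i)S_i^{1/2}$. By Lemma 1,

$$F_iF_i^\top=\Lambda M_i\Lambda^\top\preceq\Lambda\Sigma\Lambda^\top\preceq2h^2I.$$

Also, $\|(I-P_i)F_i\|\le\sigma$. Hence $\|F_i^\top z\|\le\sqrt2\,h\|P_iz\|+\sigma$ for every unit vector $z$. Minkowski's inequality over $i$ gives

$$\Lambda(M+\tau^2J)\Lambda^\top\preceq(\xi^2+\tau^2)I,\qquad \xi=\sqrt{2\alpha_c}\,h+\sigma.$$

*The second inequality.* Put $\zeta=\sqrt2+\sigma/h$. For a unit vector $x\in\ker\Delta_i$, we have $\|(W_i-X)x\|\le h+\sigma$, so $\|\Sigma^{-1/2}Z_ix\|\le\zeta$. Thus $Z_i(I-Q_i)Z_i^\top$ is at most $\zeta^2\Sigma$. By Lemma 1 it is at most $\zeta^2M_i$.

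Now $\Gamma(I-Q_i)=(Z_i-[0;E_i])(I-Q_i)$. For every $z$, it follows that

$$\|(I-Q_i)\Gamma^\top z\|^2\le\Big(\zeta\sqrt{z^\top M_iz}+\sigma\sqrt{z^\top Jz}\Big)^2\le\Big(\zeta^2+\frac{\sigma^2}{\tau^2}\Big)\,z^\top(M_i+\tau^2J)z.$$

Averaging gives $\beta\,\Gamma\Gamma^\top\preceq(\zeta^2+\sigma^2/\tau^2)(M+\tau^2J)$, where $\beta=1-\alpha_r$.

*Combining the two.* Apply Lemma 2 with $\tau^2=\sigma\xi/\zeta$, or let $\tau\to0$ if $\sigma=0$. Since $\sigma/h\le1/8$, we obtain

$$\|X^+-W\|\le\frac{\xi\zeta+\sigma}{2\sqrt\beta}\le\frac{\sqrt{\alpha_c}\,h+2\sigma}{\sqrt\beta}.$$

Assumption 2 gives $\sqrt{\alpha_c/\beta}\le1-\gamma/(2\beta)$. Using $\beta\le1$ and $2\sigma\le\gamma h/4$, we conclude that

$$\|X^+-W\|\le h-\frac{\gamma h/2-2\sigma}{\beta}\le(1-\gamma/4)h.\qquad\square$$

Let $k^*$ be the first $k\le T$ with $h_k<8\sigma/\gamma$, or $T$ if there is none. By Lemma 5 and induction, $\|X^{(k)}-W\|\le h_k$ for all $k\le k^*$. All these iterates pass the test in Step 4. The output is therefore $X^{(k^*)}$ or a later iterate that passed the test. In either case it lies within $2h_{k^*}$ of $X^{(k^*)}$, so its error is at most $3h_{k^*}\le3\max\{h_T,8\sigma/\gamma\}$. $\square$

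### A.4 Proof of Proposition 1

Take $W=0$ in both parts.

(a) Let $\Delta_1=2Ne_1e_1^\top$, and let $\Delta_i=e_ie_i^\top$ for $i\ge2$. The mean is $X=\operatorname{diag}(2,1/N,\dots,1/N)$. For every $i$, the best rank-one approximation of $W_i-X$ keeps only its $(1,1)$ entry. These entries sum to zero, so the averaging step returns $X$ again.

(b) Let $\Delta_i=(e_0+e_i/4)(e_0+e_i/4)^\top$. The objective equals $17N/16$ at $X=0$, and it is at most $9N/16$ at $X=e_0e_0^\top$. $\square$

### A.5 Proof of Theorem 4

**Part (a).** Write $t=p/q$ and take $N=q$. Let $\mathcal U_i\subset\mathbb R^q$ be spanned by $e_i,\dots,e_{i+p-1}$, with indices modulo $q$. The average of the projectors onto these spaces is $tI$. Choose distinct $p$-dimensional subspaces $\mathcal F,\mathcal F'\subset\mathbb R^q$. In $\mathbb R^q\otimes\mathbb R^q$, define

$$\mathcal G_i=\mathcal U_i\otimes\mathbb R^q,\qquad \mathcal G=\mathbb R^q\otimes\mathcal F,\qquad \mathcal G'=\mathbb R^q\otimes\mathcal F'.$$

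These finitely many subspaces all have dimension $n=pq$, so they have a common complement of dimension $m=q^2-n$. Choose coordinates in which this complement is $0\oplus\mathbb R^m$. The subspaces then become the graphs of matrices $W_i$, $W$ and $W'$, with $W\ne W'$.

The map $(x,y)\mapsto y-Wx$ identifies the quotient by $\mathcal G$ with $\mathbb R^m$. It identifies $\mathcal U_i\otimes(\mathbb R^q/\mathcal F)$ with $\mathcal C_i$. The map $x\mapsto(x,Wx)$ identifies $\ker\Delta_i$ with $\mathcal U_i\otimes\mathcal F$. By duality, $(\mathcal R_i)$ is linearly equivalent to $(\mathcal U_i^\perp\otimes\mathcal F)$.

A family whose average projector is $sI$ has load exactly $s$. Hence $(\theta_c,\theta_r)=(t,1-t)$, and every adapter has rank $p(q-p)$. The same argument applies to $W'$.

**Part (b).** Consider the problem of finding an independent set of size exactly $k$ in a graph, under the promise that there is exactly one. A randomized polynomial-time algorithm for it would give $\mathrm{NP}=\mathrm{RP}$. This follows from Valiant and Vazirani (1986) and the parsimonious reduction from 3SAT that has one vertex for each satisfying assignment of each clause and joins inconsistent pairs.

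Given a graph on $\nu$ vertices, use $2\nu$ coordinates, indexed by $(j,0)$ and $(j,1)$. Let $D_j$ project onto the two coordinates of vertex $j$, and let $D_*$ project onto all coordinates $(j,0)$. We release the following models.

- For each $D\in\{0,D_1,\dots,D_\nu\}$, the matrices $D$ and $I-D$, both with rank bound $\nu$.
- The matrices $D_*$ and $I-D_*$, with rank bounds $2k$ and $2\nu-2k$.
- For each edge $\{j,l\}$, the matrix $2I$ with its principal block on $(j,1),(l,1)$ replaced by $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, with rank bound $2\nu-1$.

Suppose that $X$ meets all the bounds. For each projector $D$ above, the matrix $Y=(I-2D)(X-D)$ satisfies $I-Y=(I-2D)(I-D-X)$. Therefore $\operatorname{rank}Y+\operatorname{rank}(I-Y)\le2\nu$. This forces $Y^2=Y$, and it forces equality in both rank bounds.

Taking $D=0$ gives $X^2=X$. For the other choices of $D$, expanding $Y^2=Y$ then gives $XD+DX=2XDX$. Multiplying by $X$ on each side in turn gives $XD=XDX=DX$. Thus $X$ commutes with $D_*$ and every $D_j$, so it is diagonal with entries in $\{0,1\}$.

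The equalities $\operatorname{rank}X=\operatorname{rank}(D_j-X)=\nu$ show that the two entries of vertex $j$ are $(1-z_j,z_j)$ for some $z_j\in\{0,1\}$. The equality for $D_*$ gives $\sum_jz_j=k$. The bound for an edge holds exactly when $z_jz_l=0$. Conversely, every independent set of size $k$ gives a feasible $X$ in this way. Feasible matrices thus correspond bijectively to such sets.

Let $N_0$ be the number of models so far. Add $\lceil N_0/\varepsilon\rceil$ further copies of the pair $0,I$. The adapters of each such pair are $-X$ and $I-X$, whose column projectors sum to $I$, as do their row projectors. Both spectral loads are then at most $1/2+\varepsilon/4$, which proves the claim.

To make the ranks small relative to the width, pad all matrices in (a) and (b) with zero rows and columns. The loads do not change. In (b), the bounds for the models $0$ and $I\oplus0$ sum to $\operatorname{rank}(I\oplus0)$. This forces the row and column spaces of $X$ into the original coordinates, so no new solutions appear.

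**Part (c).** If $\gamma>1/6$, take the scalars $W_i=0$, with $\Delta_i=0$ and $W=\pm\sigma$. Every estimate has error at least $\sigma$ for one of the two signs.

Otherwise put $K=\lfloor1/(6\gamma)\rfloor\ge1/(12\gamma)$. Index the coordinates by the vertices of a ball of radius $K$ in the $3$-regular tree. Let the height $\ell(v)$ be $K$ minus the distance from $v$ to the root, and put $H=2\sigma\operatorname{diag}(\ell(v))$. Properly color the edges with three colors. For an edge $e$ from a parent $u$ of height $\ell$ to its child $v$, define

$$w_e^\pm=\sqrt{\ell-1}\,e_u\pm\sqrt\ell\,e_v.$$

For each color $c$ and sign $s$, define

$$\Delta_{c,s}=\sigma\sum_{e\text{ of color }c}w_e^s(w_e^s)^\top,\qquad E_c=\tfrac12\big(H-\Delta_{c,+}-\Delta_{c,-}\big).$$

Every internal vertex meets exactly one edge of each color, and the leaves have height $0$. Hence $E_c$ is diagonal and $\|E_c\|\le\sigma$. The six models

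$$W_{c,s}=\Delta_{c,s}+E_c=H-\Delta_{c,-s}-E_c$$

are explained both by the base $0$ and by the base $H$.

In both explanations, the average column projector and the average row projector are the same diagonal matrix, because the two signs cancel the off-diagonal entries. Its entry is $1/3$ at a leaf and $(K-1)/(2K-1)$ at the root. At any other vertex, of height $\ell$, it is

$$\frac13\Big(\frac{2(\ell-1)}{2\ell-1}+\frac{\ell+1}{2\ell+1}\Big)\le\frac12-\frac1{6(2\ell-1)}.$$

All entries are thus at most $1/2-1/(12K)$, so $\alpha_c+\alpha_r\le1-1/(6K)\le1-\gamma$. Every estimate is at distance at least $\|H\|/2=\sigma K\ge\sigma/(12\gamma)$ from one of the two bases. $\square$
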